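# THE ERROR OF THE KIRCHHOFF APPROXIMATION FOR A PERFECTLY CONDUCTING RANDOM SURFACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $z=Z(x)$ be a stationary, perfectly conducting random surface of class $C^2$ in three dimensions, subject to moment conditions which hold for all stationary Gaussian surfaces of that class. For almost every incident plane wave, Maxwell's equations have a unique stationary outgoing solution. We compare it with the Kirchhoff approximation, averaging over a frequency band of fixed relative width and a fixed set of non-grazing directions of incidence. At high frequency, the power in the difference between the exact field and the shadow-corrected Kirchhoff field tends to the power of the rays that fail to leave after one reflection. Neither heights nor slopes need be small. Upper and lower bounds follow for the error of the uncorrected approximation.

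**1. Introduction.** Hoffman [1] computed the mean and covariance of the electromagnetic field scattered by a random perfect conductor. Like Isakovich [2], he replaced the true surface current by the current on the tangent plane. He supposed the curvature small and the incidence non-grazing, and he pointed out that no general theory of the exact boundary value problem was available. This leaves open the question of how far the computed field is from the true one.

Later work added shadowing corrections and derived the specular-point formula for the high-frequency limit of the approximation [3, 4, 5]. Lynch and Wagner [6] related its energy defect to multiple scattering by a formal calculation, and Thorsos [7] tested it numerically. The rigorous justifications known to us concern bounded obstacles; see [8].

For unbounded surfaces, existence is itself a difficulty. There are theories for the scalar Dirichlet problem with bounded heights [9, 10], for Maxwell's equations with absorption [11], and for biperiodic layers [12]. Gomez and Sølna [13] give an asymptotic description of the speckle from a random interface. None of these covers a plane wave in a lossless medium above a Gaussian conductor.

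We first construct the exact field (Theorem 1), with a mean-square bound on its surface current that does not depend on the heights. This bound leads to the main result, Theorem 2, which evaluates the limiting error of the shadow-corrected approximation. Small curvature turns out not to suffice: the corrected approximation is asymptotically exact if and only if almost all rays leave after one reflection. Theorem 3 gives a rate for suitably bounded slopes, and Theorem 4 treats Gaussian surfaces.

All error statements are averages over frequency and direction. The band and the set of directions may be as narrow as desired, but they are held fixed. We make no assertion about the error for one prescribed incident wave.

**2. The random surface and the exact field.** Write $X=(x,z)$ with $x\in\mathbb R^2$. Let $Z$ be a random element of $C^2(\mathbb R^2)$ whose law is invariant under translations, and let $\mathcal E$ denote expectation. For a random variable $\varphi$, we write $\varphi(x)$ for its value at $Z(\cdot+x)$. We assume throughout that

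$$M=1+\max_{|x|\le3}\big(|\nabla Z|+|\nabla^2Z|\big)\quad\text{and}\quad M_0=\exp\max_{|x|\le3}|Z|\quad\text{have finite moments of all orders.}\tag{2.1}$$

Ergodicity is not required. By the Borel–Cantelli lemma, $Z(x)=o(|x|)$ almost surely. Let $\Sigma$ be the surface, $D$ the open region above it, and $N=(-\nabla Z,1)$.

For $U=(E,H)\in\mathbb C^6$ put

$$A(v)U=(-v\times H,\ v\times E),\qquad A_3=A(e_z),\qquad \mathcal M=A(-i\nabla).$$

Maxwell's equations with wave number $k$ are $\mathcal MU=kU$. If $\omega\cdot\omega=1$, the matrix $\Pi(\omega)=\frac12\big(A(\omega)^2+A(\omega)\big)$ projects onto the solutions of $A(\omega)p=p$. For real unit vectors the projection is orthogonal, and

$$\Pi(\omega)A(v)\Pi(\omega)=(v\cdot\omega)\Pi(\omega),\qquad \Pi(\omega')A(\omega'-\omega)\Pi(\omega)=0.\tag{2.2}$$

The incident wave is $\Phi=pe^{ik\omega\cdot X}$, where $k\omega=(\xi,-\beta)$, $\beta>0$, $\Pi(\omega)p=p$ and $|p|=1$. The polarization $p$ may depend measurably on $\omega$.

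A random field will be called *stationary* if

$$U(x,z;Z)=e^{i\xi\cdot x}\,U(0,z;Z(\cdot+x)).$$

Fields given only in $D$ are extended by zero. We regard $U(z)=U(0,z)$ as an element of the space $\mathcal H$ of square-integrable $\mathbb C^6$-valued random variables, with product $\langle\ ,\ \rangle$ and norm $\|\ \|$.

By Stone's theorem, $e^{i\xi\cdot x}a(x)=e^{ix\cdot P}a$ for $a\in\mathcal H$, where $P$ is a commuting pair of self-adjoint operators. Put $B=(k^2-|P|^2)^{1/2}$, with non-negative real and imaginary parts.

An *outgoing wave* is a field $e^{iBz}a$ whose amplitude $a$ lies in the spectral subspace $|P|<k$ and satisfies $\Pi(\omega')a=a$, where $\omega'=(P,B)/k$. Bounded functions $\Gamma(\omega')$ of the scattering direction act on such amplitudes. The mean power per unit horizontal area is given, up to a fixed factor, by

$$\mathcal P(a,a')=\langle A_3a,a'\rangle=\langle\omega'_z\,a,a'\rangle,\qquad \mathcal P(a)=\mathcal P(a,a).$$

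Incoming waves are defined in the same way with $-B$ in place of $B$.

A *solution* is a stationary field such that, almost surely,

$$\mathcal MU=kU\ \text{ in }D,\qquad N\times E=0\ \text{ on }\Sigma,\tag{2.3}$$

and such that, for some outgoing amplitude $a$,

$$\int_{-\infty}^h\|U\|^2dz<\infty\ \text{ for all }h,\qquad \lim_{h\to\infty}\int_h^{h+1}\|U-\Phi-e^{iBz}a\|^2dz=0.\tag{2.4}$$

**Theorem 1.** *Assume (2.1). For almost every $(\xi,k)$ with $k>|\xi|$ there is exactly one solution, and $\mathcal P(a)=|\omega_z|$. If $\mathcal C$ is a compact subset of $\{k>|\xi|\}$, then for $l=0,1,2,\dots$*

$$\int_{\mathcal C}\mathcal E\Big\{|U(0,Z(0))|^2+\int_l^{l+1}|U(0,Z(0)+t)|^2dt\Big\}\,d\xi\,dk\le C\,\mathcal EM^{20},\tag{2.5}$$

*where $C$ depends only on $\mathcal C$.*

We shall use Green's formula in the mean. Let $U,V$ be stationary fields in $D$ such that $U,V,\mathcal MU,\mathcal MV$ satisfy the first condition in (2.4). Let $g(z)$ be bounded, Lipschitz, and zero for large $z$. Then

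$$\int g\,\{\langle\mathcal MU,V\rangle-\langle U,\mathcal MV\rangle\}\,dz=i\int g'\langle A_3U,V\rangle\,dz+i\,\mathcal E\{g\,A(N)U\cdot\overline V\}_{(0,Z(0))}.\tag{2.6}$$

If both fields satisfy the boundary condition, this holds with the last term absent. It also holds if both are locally $H^1$ up to $\Sigma$ and the last term is integrable. To prove it, integrate by parts against a horizontal cutoff of radius $R$, take expectations, divide by $R^2$, and let $R\to\infty$.

Usually $g=g_h$, equal to 1 below $h$, to 0 above $h+1$, and linear in between. Suppose $U$ and $V$ are asymptotic, in the sense of (2.4), to sums of incoming waves with amplitudes $b,b'$ and outgoing waves with amplitudes $a,a'$. The second identity in (2.2) removes the cross terms, so that

$$-\int g_h'\langle A_3U,V\rangle\,dz\ \longrightarrow\ \langle A_3b,b'\rangle+\mathcal P(a,a')\qquad(h\to\infty).\tag{2.7}$$

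**3. The Kirchhoff field and its error.** Multiplying the frequency by $L\ge1$ is equivalent to replacing $Z$ by

$$Z_L(x)=LZ(x/L).$$

This surface satisfies (2.1), with no larger value of $M$. Hence (2.5) is uniform in $L$. In Secs. 3, 6, 7 and 8 the fields refer to $Z_L$, and $Y(y)=(y,Z_L(y))$.

Put $n=N/|N|$ and $p=(p_E,p_H)$. The wave reflected by a conducting plane with normal $N$ has direction and polarization

$$\omega_r=\omega-2(n\cdot\omega)n,\qquad p_r=\big(-p_E+2(n\cdot p_E)n,\ \ p_H-2(n\cdot p_H)n\big).$$

The tangent-plane current is represented by

$$f=(-2N\times p_H,\,0)=A(N)(p+p_r).$$

When $N\cdot\omega<0$, (2.2) gives

$$\Pi(\omega_r)f=|N\cdot\omega|\,p_r,\qquad \Pi(\omega)f=-|N\cdot\omega|\,p.\tag{3.1}$$

Let $\varphi=\varphi(\omega,Z)$ be a bounded real measurable weight. Let $\gamma$ be a smooth real function with compact support in the open upper or lower unit hemisphere. The weighted current radiates, into the directions selected by $\gamma$, the field

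$$W^\varphi_\gamma(X)=\int G_\gamma(X-Y(y))\,(\varphi f)(y/L)\,e^{ik\omega\cdot Y(y)}\,dy,\tag{3.2}$$

where

$$G_\gamma(X)=\Big(\frac k{2\pi}\Big)^2\int\gamma(\omega')\Pi(\omega')e^{ik\omega'\cdot X}d\omega'.$$

This is the plane-wave form of the Stratton–Chu integral used in [1].

Write $k\omega'=(\eta,k\omega'_z)$, so that $d\eta=k^2|\omega'_z|\,d\omega'$. Integration by parts in $\eta$ bounds $G_\gamma$ and $\nabla G_\gamma$ by $C(1+|z|)^3(1+|x|)^{-3}$. Thus (3.2) converges, and the moments of $W^\varphi_\gamma$ and its gradient grow at most polynomially in $z$. By (2.1), their restrictions to $D$ satisfy the first condition in (2.4).

Horizontal convolution acts on stationary fields as a function of $P$. Hence, for $\gamma$ supported in the upper hemisphere, $W_\gamma^\varphi$ is an outgoing wave, and its amplitude satisfies $a^\varphi_{\gamma\gamma'}=\gamma'a^\varphi_\gamma$. For the lower hemisphere it is an incoming wave.

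We show in Sec. 6 that, for almost every $k$, $a_\gamma^\varphi$ converges as $\gamma\uparrow1$ on the upper hemisphere. The limit $a^\varphi$ is taken in the completion for the norm $\mathcal P^{1/2}$. Hoffman's approximation corresponds to $a^1$.

Now define two events, neither of which depends on $L$.

* $S_0$ is the event that $\omega_r$, evaluated at $x=0$, points strictly upward. On $S_0$ we have $N\cdot\omega<0$ and $|N|\le2/|\omega_z|$.
* $S\subset S_0$ is the event that, in addition, the open half-lines from $(0,Z(0))$ in the directions $-\omega$ and $\omega_r$ lie in $D$.

The *shadow-corrected* Kirchhoff amplitude $a^S$ is obtained by taking $\varphi=1_S$. Put

$$m(\omega)=|\omega_z|-\mathcal E\{1_S|N\cdot\omega|\},\qquad s(\omega)=\mathcal E\{1_{S_0\setminus S}|N\cdot\omega|\}.\tag{3.3}$$

Here $|\omega_z|$ is the incident power, so $m$ is the power of the incident rays that do not leave after exactly one reflection. The quantity $s$ is the power of the upward rays which the uncorrected formula counts although they are obstructed.

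Fix a compact set $\Theta$ of positive area in the open lower hemisphere. Fix also a smooth probability density $w(k)$ with compact support in $(0,\infty)$. Write

$$\operatorname{Av}(\cdot)=\frac1{|\Theta|}\int_\Theta\int(\cdot)\,w(k)\,dk\,d\omega,\qquad \bar m=\operatorname{Av}m,\qquad\bar s=\operatorname{Av}s.$$

**Theorem 2.** *Assume (2.1), let $a$ be the exact amplitude, and let $L\to\infty$.*

(a) $\operatorname{Av}\mathcal P(a-a^S)\to\bar m$.

(b) *For every continuous real function $\Gamma$ on the closed upper hemisphere,*

$$\operatorname{Av}\mathcal P(\Gamma a,a)=\operatorname{Av}\mathcal E\{1_S\Gamma(\omega_r)|N\cdot\omega|\}+\operatorname{Av}\mathcal P\big(\Gamma(a-a^S),\,a-a^S\big)+o(1).$$

(c) *Every limit point of $\operatorname{Av}\mathcal P(a-a^1)$ lies between $(\bar m^{1/2}-\bar s^{1/2})^2$ and $(\bar m^{1/2}+\bar s^{1/2})^2$.*

By (a) and (b), every limit of the true angular distribution of power is the shadowed specular-point distribution plus a positive measure of mass exactly $\bar m$. We do not determine the angular distribution of this remainder.

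**4. The field in an absorbing medium.** For each $Z$, the operator $\mathcal M$ with domain $H_0(\mathrm{curl},D)\times H(\mathrm{curl},D)$ is self-adjoint in $L^2(D)$. Let $R(\zeta)=(\mathcal M-\zeta)^{-1}$ and $\epsilon=|\operatorname{Im}\zeta|>0$. The resolvent is measurable in $Z$, as one sees by Galerkin approximation of the coercive problem for $E$, using test functions of $(x,z-Z(x))$.

We use the conjugation of Combes and Thomas [14]. Since $e^\rho\mathcal Me^{-\rho}=\mathcal M+iA(\nabla\rho)$ and $|A(v)|=|v|$, taking $\rho=\pm\epsilon|x|/2$ gives

$$\int_De^{\pm\epsilon|x|}|R(\zeta)F|^2\le4\epsilon^{-2}\int_De^{\pm\epsilon|x|}|F|^2.\tag{4.1}$$

Thus $R(\zeta)$ extends to the space with the decaying weight. Taking expectations, we see that it acts boundedly on the Hilbert space $\mathcal S_\xi$ of stationary fields in $D$ with $\int\|F\|^2dz<\infty$. By (2.6), $\mathcal M$ with its boundary condition is symmetric in $\mathcal S_\xi$. It is therefore self-adjoint there, with resolvent $R(\zeta)$.

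Let $(\xi,k)\in\mathcal C$, $\zeta=k+i\epsilon$ and $\beta=(\zeta^2-|\xi|^2)^{1/2}$. For a suitable $\epsilon_0$ and $0<\epsilon\le\epsilon_0$ we have $0<\operatorname{Im}\beta\le C\epsilon\le\frac14$. Put

$$\Phi=e^{i(\xi\cdot x-\beta z)}\,\Pi\big((\xi,-\beta)/\zeta\big)\,p_0,$$

where $p_0$ is a coordinate vector of $\mathbb C^6$. It suffices to treat these six incident waves.

Let $\chi=\chi_0(z-Z(x))$, where $\chi_0$ is smooth, $\chi_0=0$ below $\frac12$, and $\chi_0=1$ above 1. Define

$$F=(\mathcal M-\zeta)(\chi\Phi)=-iA(\nabla\chi)\Phi,\qquad U_\zeta=\chi\Phi-R(\zeta)F.\tag{4.2}$$

By (2.1), $F\in\mathcal S_\xi$. The field $U_\zeta$ satisfies (2.3) with $\zeta$ in place of $k$.

Put $t=z-Z(x)$. For $n\ge0$ let $Q_n$ be the cell $|x_1|,|x_2|<\frac12$, $n<t<n+1$. Let $Q_n^*$ be the larger cell $|x_1|,|x_2|<\frac32$, $\max(n-1,0)<t<n+2$.

**Lemma 1.** *The field $U=U_\zeta$ satisfies*

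$$\int_{Q_n}|\nabla U|^2\le CM^4\int_{Q_n^*}|U|^2.\tag{4.3}$$

*Proof.* We use the following theorem [15, Sec. 2]. In a bounded $C^{1,1}$ domain, suppose that $v$, $\operatorname{curl}v$ and $\operatorname{div}v$ are square integrable, and that the tangential or the normal part of $v$ vanishes on the boundary. Then $v\in H^1$, and

$$\int|\nabla v|^2\le\int\big(|\operatorname{curl}v|^2+|\operatorname{div}v|^2\big)+C\int|\mathrm{II}|\,|v|^2dS,$$

where $\mathrm{II}$ is the second fundamental form and $C$ is absolute.

Both $E$ and $H$ are solenoidal, and $N\times E=0$ implies $N\cdot H=0$. Take $v=\psi E$ and $v=\psi H$, where $\psi$ is a cutoff equal to 1 on $Q_n$, vanishing in $D\setminus Q_n^*$, with $|\nabla\psi|\le CM$. We have $|\mathrm{II}|\,dS\le CM^2dx$ and

$$\int|v(x,Z(x))|^2dx\le2\int|v|\,|\partial_zv|.$$

The boundary term is therefore at most $\frac12\int|\nabla v|^2+CM^4\int|v|^2$, and (4.3) follows. ∎

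Fix an integer $l\ge0$ and put $c_n=e^{-|n-l|}$. For a random variable $\Lambda\ge1$ with all moments finite, define

$$[U]_\Lambda^2=\mathcal E\Big\{\Lambda\sum_nc_n\int_{Q_n}|U|^2\Big\}.$$

By (4.2), $[U_\zeta]_1$ is finite, and $U_\zeta$ is holomorphic in $\zeta$ for this norm.

The next lemma is the basic estimate. Its physical counterpart is the relation between mean dwell time and density of states [16].

**Lemma 2.** *With $C$ depending only on $\mathcal C$,*

$$\int_{\mathcal C}\big([U_{k+i\epsilon}]_\Lambda^2+[\nabla U_{k+i\epsilon}]_\Lambda^2\big)\,d\xi\,dk\le C\,\mathcal E(\Lambda^5M^{20})+o(1).$$

*For a fixed surface law and fixed $\Lambda$ and $l$, the last term is bounded on $0<\epsilon\le\epsilon_0$ and tends to zero with $\epsilon$.*

*Proof.* In the volume-preserving coordinates $(x,t)$, divide $Q_n$ into $J^3$ equal cubes. Their normalized indicator functions, multiplied by the six coordinate vectors, form an orthonormal system $\psi_{nj}$ in $L^2(D)$. Poincaré's inequality and (4.3) give

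$$\int_{Q_n}|U|^2\le\sum_{j=1}^{6J^3}|(U,\psi_{nj})|^2+C_1M^6J^{-2}\int_{Q_n^*}|U|^2.$$

Let $J$ be the least integer with $J^2\ge80C_1M^6\Lambda$. The $\psi_{nj}$ then depend on $Z$, but not on $\xi$ or $\zeta$.

By stationarity, $\mathcal E\sum c_n\int_{Q_n^*}|U|^2\le40[U]_1^2$. Since $[U]_1$ is finite and at most $[U]_\Lambda$, the last term can be absorbed, leaving

$$[U]_\Lambda^2\le2\,\mathcal E\Big\{\Lambda\sum_nc_n\sum_j|(U,\psi_{nj})|^2\Big\}.\tag{4.4}$$

Let $\tau(z)=\tau_0(\epsilon z)$, where $\tau_0$ is smooth, zero below 1 and one above 2. The field $\chi(1-\tau)\Phi$ belongs to the domain of $\mathcal M$ in $\mathcal S_\xi$. Applying $R(\zeta)(\mathcal M-\zeta)$ to it, we can rewrite (4.2) as

$$U_\zeta=\chi\tau\Phi-R(\zeta)(\tau F)+iR(\zeta)(\tau'\chi A_3\Phi)=U_1+U_2+U_3.$$

The field $U_1$ vanishes below $z=1/\epsilon$, and $|U_1|^2\le Ce^{z/2}$. Hence $[U_1]_\Lambda\to0$ by dominated convergence.

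The field $\tau F$ vanishes unless $Z(x)\ge1/\epsilon-1$. Hence

$$\int|\tau F|^2dz\le Ce^{-1/\epsilon}(M^2M_0^2)(x),$$

and (4.1) gives $[U_2]_\Lambda^2=O(\epsilon^{-4}e^{-1/\epsilon})$. Both estimates are uniform on $\mathcal C$. By Bessel's inequality, $U_1$ and $U_2$ contribute $o(1)$ to (4.4).

For $U_3$, fix $Z$ and $\psi=\psi_{nj}$. Put $v=\chi R(\bar\zeta)\psi$, and let $\hat v$ be its Fourier transform in $x$. On the support of $\tau'$ we have $|e^{-i\beta z}|\le C$, and $\int\tau'^2dz=C\epsilon$. Therefore

$$|(U_3,\psi)|^2=|(\tau'A_3\Phi,v)|^2\le C\epsilon\int|\hat v(\xi,z)|^2dz.$$

Plancherel's theorem in $\xi$ and the spectral theorem in $k$ now give

$$\int_{\mathcal C}|(U_3,\psi)|^2d\xi\,dk\le C\int_{-\infty}^\infty\epsilon\,\|R(k-i\epsilon)\psi\|_{L^2(D)}^2dk=C\pi.$$

Since $\sum c_n\le3$ and $J^3\le C\Lambda^{3/2}M^9$, we obtain

$$\int_{\mathcal C}[U]_\Lambda^2\,d\xi\,dk\le C\,\mathcal E(\Lambda^{5/2}M^9)+o(1).$$

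Finally, (4.3) and stationarity give $[\nabla U]_\Lambda\le C[U]_{\Lambda'}$, where $\Lambda'$ is the sum of nine translates of $\Lambda M^4$. Apply the last estimate to $\Lambda'$ and use Schwarz's inequality. ∎

**5. Removal of the absorption.** We now prove Theorem 1. The exceptional sets below are measurable in $(\xi,k)$, so it suffices to show that almost all their sections at fixed $\xi$ are null.

*Existence of the limit.* Take $\mathcal C=\Xi\times I$, with $\Xi$ a disc and $I$ an interval. Countably many such sets cover $\{k>|\xi|\}$. Take $l=0$ and $\Lambda=M_0M^4$. Let $\mathcal X$ be the Hilbert space of stationary fields with squared norm $[U]_\Lambda^2+[\nabla U]_\Lambda^2$.

By Lemma 2 and the theorems of Fubini and Fatou, almost every $\xi$ has the following two properties.

* $\|U_\zeta\|_{\mathcal X}$ is square integrable over $I\times(0,\epsilon_0)$.
* Along some sequence $\epsilon_j\to0$, the functions $k\mapsto U_{k+i\epsilon_j}$ converge weakly in $L^2(I;\mathcal X)$.

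Choose a rectangle with base $[k_1,k_2]\subset I$ such that $\|U_\zeta\|_{\mathcal X}$ is square integrable on the other three sides. The base may be taken as near to all of $I$ as we please. Raise the base to height $\epsilon_j$, apply Cauchy's formula in the norm $[\ ]_1$, and let $j\to\infty$.

This expresses $U_\zeta$ as the Cauchy integral of an element of $L^2([k_1,k_2];\mathcal X)$, plus an $\mathcal X$-valued function holomorphic across $(k_1,k_2)$. Such a Cauchy integral belongs to the Hilbert-space-valued Hardy class $H^2$, and so has boundary values in norm almost everywhere. Hence $U_{k+i\epsilon}\to U$ in $\mathcal X$ for almost every $k$.

The limit satisfies (2.3). It satisfies the first condition in (2.4), because $1\le e^hM_0e^{-n}$ whenever $Q_n$ meets $\{z<h\}$. The bound (2.5) follows from Lemma 2 with $\Lambda=1$, Fatou's lemma, and the trace inequality on vertical segments.

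*The radiation condition.* Put $v=\chi U_\zeta-\Phi$. Then

$$(\Delta+\zeta^2)v=b,\qquad b=2\nabla\chi\cdot\nabla U_\zeta+(\Delta\chi)U_\zeta,\qquad \int e^{|z|}\|b\|^2dz\le C\|U_\zeta\|_{\mathcal X}^2.$$

In $\mathcal H$ the equation reads $v''+B^2v=b$, with $B=(\zeta^2-|P|^2)^{1/2}$. For $\epsilon>0$, (4.2) shows that $v$ is square integrable on $z>0$. Consequently, for $z>0$,

$$v(z)=e^{iBz}v(0)+\int_0^\infty\frac{e^{iB|z-z'|}-e^{iB(z+z')}}{2iB}\,b(z')\,dz'.\tag{5.1}$$

The kernel has norm at most $z'$, and $\|v(0)\|$ is controlled by the $H^1$ norm of $v$ on $0<z<1$. Thus (5.1) persists at $\epsilon=0$.

Discard the countably many $k$ that are eigenvalues of $|P|$. On the subspace $|P|>k$, (5.1) tends to zero as $z\to\infty$, by dominated convergence. On $|P|<k$ it differs by at most $2\int_z^\infty z'\|b\|\,dz'$ from $e^{iBz}a$, where

$$a=1_{|P|<k}\Big(v(0)-\int_0^\infty\frac{\sin Bz'}B\,b(z')\,dz'\Big).$$

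Since $(1-\chi)U\in\mathcal S_\xi$, the limit relation in (2.4) follows.

To check the polarization, note that $(\mathcal M-k)v=-iA(\nabla\chi)U\in\mathcal S_\xi$. Multiply this equation by $e^{-iBz}1_{|P|<k}$, integrate against a test function of $z-h$, and let $h\to\infty$. We obtain $A(P,B)a=ka$, so $a$ is an outgoing amplitude. Formulas (2.6) and (2.7) with $V=U$ give $\mathcal P(a)=|\omega_z|$.

*Uniqueness.* Let $U^0$ be the difference of two solutions. By (2.6) and (2.7) its outgoing amplitude is zero. Hence

$$\int_{-\infty}^h\|U^0\|^2dz=o(h).$$

We exclude such fields by a growth argument of the kind used by Kiselev and Last [17]. Let $\psi_j$ be a dense sequence in $\mathcal S_\xi$, each member vanishing for large $z$. The quantity $\epsilon\|R(k-i\epsilon)\psi_j\|^2_{\mathcal S_\xi}$ is the Poisson integral of a finite measure. For almost every $k$ it therefore remains bounded as $\epsilon\to0$, for each $j$. At such a $k$, with $\tau$ as in Sec. 4 and $\epsilon$ small,

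$$(U^0,\psi_j)_{\mathcal S_\xi}=\big((\mathcal M-k-i\epsilon)(1-\tau)U^0,\ R(k-i\epsilon)\psi_j\big)_{\mathcal S_\xi}=\epsilon\cdot o(\epsilon^{-1/2})\cdot O(\epsilon^{-1/2}).$$

Thus $U^0=0$, and Theorem 1 is proved. ∎

**6. Mean power of the Kirchhoff field.** For each $N$, the directions $\omega$ for which $\omega_r$ is horizontal form a null set. By Fubini's theorem, almost every $\omega\in\Theta$ has the property that $\omega_r$ is horizontal with probability zero. Fix such an $\omega$. The second assertion below is a frequency-averaged form of the specular-point formula [3, 5].

**Lemma 3.** *Let $\varphi,\varphi'$ be bounded weights. Then $a^\varphi$ exists for almost every $k$, and uniformly in $L$ and $\omega$,*

$$\int\mathcal P(a^\varphi)\,w\,dk\le C\,\mathcal E|\varphi f|^2.\tag{6.1}$$

*If $\Gamma$ is continuous on the closed upper hemisphere, then*

$$\lim_{L\to\infty}\int\mathcal P(\Gamma a^\varphi,a^{\varphi'})\,w\,dk=\mathcal E\{1_{S_0}\Gamma(\omega_r)\,\varphi\varphi'\,|N\cdot\omega|\}.\tag{6.2}$$

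*Proof.* Put $\mathbf q=(\kappa,q)=k(\omega'-\omega)$. For $\omega'\ne\omega$, the map $(k,\omega')\mapsto\mathbf q$ is a diffeomorphism onto the half-space $\mathbf q\cdot\omega<0$, and

$$k=-\frac{|\mathbf q|^2}{2\,\mathbf q\cdot\omega},\qquad d\mathbf q=k^2(1-\omega\cdot\omega')\,dk\,d\omega'.$$

For smooth $\Gamma$ supported in $\omega'_z>\omega_z/2$, the function

$$\mu(\mathbf q)=\frac{w(k)\,\Gamma(\omega')\,\Pi(\omega')}{1-\omega\cdot\omega'}$$

is smooth and has compact support. Let $\check\mu(y,q)$ be its inverse Fourier transform in $\kappa$.

Put $F_q(y)=e^{-iqZ_L(y)}(\varphi f)(y/L)$, and let $\hat F_{q,R}$ be the Fourier transform of its restriction to $|y|<R$. Primed quantities refer to $\varphi'$. By stationarity,

$$I_L(\Gamma):=\lim_{R\to\infty}\frac{\mathcal E\int\mu(\mathbf q)\hat F_{q,R}(\kappa)\cdot\overline{\hat F'_{q,R}(\kappa)}\,d\mathbf q}{(2\pi)^2\,\pi R^2}=\iint\mathcal E\big\{\check\mu(y,q)F_q(-y)\cdot\overline{F'_q(0)}\big\}\,dy\,dq.\tag{6.3}$$

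When $\varphi=\varphi'$, the first expression shows that $I_L$ is a positive functional. Plancherel's theorem in $\kappa$ then gives

$$|I_L(\Gamma)|\le C\max|\Gamma|\;\mathcal E|\varphi f|^2,\tag{6.4}$$

since $q$ ranges over a bounded interval.

Let $\gamma,\gamma'$ be supported in the upper hemisphere, and restrict the integral (3.2) to $|y|<R$. Call the resulting fields $W_R,W_R'$. Plancherel's theorem and (2.2) give

$$\int A_3W_R\cdot\overline{W_R'}\,(x,0)\,dx=\Big(\frac k{2\pi}\Big)^2\int\gamma\gamma'\,\Pi(\omega')\hat F_{q,R}(\kappa)\cdot\overline{\hat F'_{q,R}(\kappa)}\,d\omega'.$$

At $z=0$ the integrand of (3.2) has mean-square norm at most $C_L(1+|x-y|)^{-3}$. Hence the expectation of the left side, divided by $\pi R^2$, tends boundedly to $\mathcal P(a_\gamma^\varphi,a_{\gamma'}^{\varphi'})$. Integrating against $w\,dk$, we find

$$\int\mathcal P(a_\gamma^\varphi,a_{\gamma'}^{\varphi'})\,w\,dk=I_L(\gamma\gamma').\tag{6.5}$$

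Since $a^\varphi_{\gamma\gamma'}=\gamma'a_\gamma^\varphi$, the power $\mathcal P(a^\varphi_\gamma)$ is the integral of $\gamma^2$ against a measure on the open upper hemisphere. By (6.4), (6.5) and monotone convergence, this measure is finite for almost every $k$. This proves the existence of $a^\varphi$ and the bound (6.1).

Now let $L\to\infty$ in the last expression of (6.3). For fixed $y$ we have $Z_L(-y)-Z_L(0)\to-y\cdot\nabla Z(0)$, and $(\varphi f)(-y/L)\to\varphi f$ in mean square. By dominated convergence,

$$I_L(\Gamma)\to\mathcal E\int\varphi\varphi'\,\mu(qN)f\cdot\bar f\,dq.$$

Only $q>0$ and $N\cdot\omega<0$ contribute. At $\mathbf q=qN$ we have

$$\omega'=\omega_r,\qquad dq=\frac{2|N\cdot\omega|}{|N|^2}\,dk,\qquad1-\omega\cdot\omega_r=\frac{2|N\cdot\omega|^2}{|N|^2}.$$

Using (3.1), we obtain

$$I_L(\Gamma)\to\mathcal E\{1_{N\cdot\omega<0}\,\Gamma(\omega_r)\,\varphi\varphi'\,|N\cdot\omega|\}.\tag{6.6}$$

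This is (6.2) for smooth $\Gamma$ vanishing near the horizon.

By (6.5) and positivity, the averaged power of $a^\varphi$ in a thin band above the horizon is at most $I_L(\Gamma_0)$, where $\Gamma_0$ is a smooth majorant of the band supported near the horizon. By (6.6) and the choice of $\omega$, its upper limit can be made arbitrarily small. Uniform approximation of $\Gamma$ completes the proof. ∎

Expanding the square and applying (6.2) to each term gives a useful consequence. If $\varphi$ vanishes off $S_0$, then

$$\operatorname{Av}\mathcal P\big(\Gamma a^\varphi-a^{\Gamma(\omega_r)\varphi}\big)\to0.\tag{6.7}$$

**7. Covariance of the exact and Kirchhoff fields.** We need two facts about the kernel $G_\gamma$.

First, the phase $\omega'\cdot X$ is stationary on the sphere only at $\omega'=\pm X/|X|$. If these two points stay a fixed distance from $\operatorname{supp}\gamma$, then for every $j$

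$$|G_\gamma(X)|+|\nabla G_\gamma(X)|\le C_j(1+|X|)^{-j}.\tag{7.1}$$

Second, let $X_y=(y,\,y\cdot\nabla Z(0))$ parametrize the tangent plane. Suppose $\operatorname{supp}\gamma$ lies strictly on one side of that plane, and let $\omega_*$ be whichever of $\omega,\omega_r$ lies on that side. Then

$$\int G_\gamma(-X_y)\,e^{ik\omega\cdot X_y}\,dy=\frac{\gamma(\omega_*)\,\Pi(\omega_*)}{|N\cdot\omega|}.\tag{7.2}$$

This is Fourier inversion in the plane. Its area element is $|N|\,dy$, and the projection of $k\omega'$ onto it has area element $k^2|n\cdot\omega'|\,d\omega'$.

**Lemma 4.** *If the bounded weight $\varphi$ vanishes off $S$, then*

$$\operatorname{Av}\big|\,\mathcal P(a,a^\varphi)-\mathcal E\{\varphi\,|N\cdot\omega|\}\,\big|\to0.\tag{7.3}$$

*Proof.* We construct a field which follows the singly reflected rays and nearly satisfies (2.3), and pair it with the exact field by Green's formula.

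*Reduction.* For small $\delta>0$, let $\operatorname{Cone}(\nu)$ be the set of non-zero vectors making an angle at most $4\delta$ with $\nu$. Let $S_\delta\subset S$ be the event that the following hold for both $\nu=-\omega$ and $\nu=\omega_r$:

1. $\nu_z\ge5\delta$;
2. $Y(0)+\operatorname{Cone}(\nu)\subset D$;
3. the points of $Y(0)-\operatorname{Cone}(\nu)$ within distance $\delta L$ of $Y(0)$ lie strictly below $\Sigma$.

This event does not depend on $L$. As $\delta\downarrow0$ it increases to $S$, up to a null set. Indeed, on $S$ the conditions hold near the vertex because $N\cdot\nu>0$, far from it because $Z(x)=o(|x|)$, and in between by compactness.

By (6.1) and $\mathcal P(a)\le1$, we may suppose that $\varphi$ vanishes off $S_\delta$. By linearity, we may also suppose that $\varphi$ vanishes unless $\omega_r$ lies in a fixed set $O\subset\{\nu_z\ge5\delta\}$ of angular diameter at most $\delta$.

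Choose $\gamma_+$ equal to 1 on $O$ and supported within distance $\delta$ of $O$. Let $\gamma_-$ be a rotated copy of a fixed function, equal to 1 at $\omega$ and supported within distance $2\delta$ of $\omega$. Write $G_\pm$ and $W_\pm$ for the corresponding kernels and fields (3.2). By (6.7), we may replace $a^\varphi$ in (7.3) by the amplitude $a_+$ of $W_+$. Note that $\varphi f$ is bounded. The constants below may depend on $\delta$, but not on $L$, $k$ or $\omega$.

*The comparison field.* Let $\vartheta(z)=\vartheta_0(z/L)$ be smooth, equal to 1 for $z\ge-\delta^2L/2$ and to 0 for $z\le-\delta^2L$. Put

$$V(X)=\int\vartheta(z-Z_L(y))\,(G_+-G_-)(X-Y(y))\,(\varphi f)(y/L)\,e^{ik\omega\cdot Y(y)}\,dy.$$

Suppose $\varphi(y/L)\ne0$, and consider the cones with vertex $Y(y)$. The forward cones lie in $D$, and $\vartheta'=0$ on them. On the backward cones $z-Z_L(y)\le-\delta|X-Y(y)|$, so their intersection with the support of $\vartheta$ lies strictly below $\Sigma$. It follows that (7.1) applies to $G_\pm(X-Y(y))$ in each of two cases:

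(i) $X\in\Sigma$ and $\vartheta(z-Z_L(y))\ne0$;

(ii) $X\in D$ and $\vartheta'(z-Z_L(y))\ne0$.

*The boundary values.* By (i), the integrand of $e^{-ik\omega\cdot Y(0)}V(Y(0))$ is bounded by $C(1+|y|)^{-3}$. For fixed $y$ it converges in probability, as $L\to\infty$, to

$$(G_+-G_-)(-X_y)\,e^{ik\omega\cdot X_y}\,\varphi f.$$

By (7.2) and (3.1), therefore,

$$e^{-ik\omega\cdot Y(0)}\,V(Y(0))\to\varphi\,(p_r+p)$$

boundedly and in probability. The tangential electric part of $p_r+p$ vanishes. Writing $V_E$ for the electric part of $V$, we conclude that

$$\operatorname{Av}\mathcal E\,|N\times V_E(Y(0))|^2\to0.\tag{7.4}$$

*The residual.* The kernels $G_\pm$ solve Maxwell's equations, so $r=(\mathcal M-k)V$ contains only the term with $\vartheta'$. At the point $X=(0,Z_L(0)+t)$, $t>0$, this term requires

$$Z_L(y)-Z_L(0)\ge t\qquad\text{and}\qquad|X-Y(y)|\ge c\,(L+|y|).$$

The first event has probability at most $C(1+t/L)^{-4}$. By (ii) and Minkowski's inequality,

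$$\big(\mathcal E|r(X)|^2\big)^{1/2}\le C(1+t/L)^{-2}\int(L+|y|)^{-4}dy\le CL^{-2}(1+t/L)^{-2}.$$

Summing over unit intervals of $t$ and using (2.5), we get

$$\operatorname{Av}\mathcal E\int_{Z_L(0)}^\infty|U|\,|r|\,dz\le C/L.\tag{7.5}$$

*The flux.* For fixed $L$, the difference between $V$ and $W_+-W_-$ at height $z$ involves only those $y$ with $Z_L(y)>z$. By (2.1) it tends to zero in $\mathcal H$ as $z\to\infty$. Thus $V$ has outgoing amplitude $a_+$ and incoming amplitude $-W_-(0)$.

Take the expectation in (3.2), and then apply Fourier inversion in $y$ and $\eta$. This selects $\eta=\xi$ and gives

$$\mathcal EW_-(0)=\frac{\Pi(\omega)\,\mathcal E(\varphi f)}{|\omega_z|}=-\frac{\mathcal E\{\varphi|N\cdot\omega|\}}{|\omega_z|}\,p.$$

Since $p$ is not random and $A_3p\cdot\bar p=-|\omega_z|$, the limit in (2.7) equals

$$\mathcal P(a,a_+)-\mathcal E\{\varphi|N\cdot\omega|\}.$$

On $\Sigma$ we have $A(N)U=(-N\times H,0)$. Formula (2.6) therefore bounds the modulus of this limit by

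$$\mathcal E\{|H|\,|N\times V_E|\}_{Y(0)}+\mathcal E\int_{Z_L(0)}^\infty|U|\,|r|\,dz.$$

The average of the first term tends to zero by (2.5) and (7.4). The average of the second tends to zero by (7.5). ∎

*Proof of Theorem 2.* By Theorem 1, $\mathcal P(a)=|\omega_z|$. By Lemmas 3 and 4, both $\operatorname{Av}\mathcal P(a^S)$ and $\operatorname{Av}\mathcal P(a,a^S)$ tend to $\operatorname{Av}\mathcal E\{1_S|N\cdot\omega|\}$. Expanding $\mathcal P(a-a^S)$ gives (a).

For (b), put $\varphi=\Gamma(\omega_r)1_S$. By (6.7) we may replace $\Gamma a^S$ by $a^\varphi$. Lemmas 3 and 4 give the same limit for $\operatorname{Av}\mathcal P(a^S,a^\varphi)$ and $\operatorname{Av}\mathcal P(a,a^\varphi)$. Hence $\operatorname{Av}\mathcal P(a-a^S,\Gamma a^S)\to0$, and (b) follows from (6.2).

Finally, (6.2) with $\varphi=\varphi'=1-1_S$ gives $\operatorname{Av}\mathcal P(a^1-a^S)\to\bar s$. Part (c) follows from (a) and the triangle inequality. ∎

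**8. Bounded slopes and Gaussian surfaces.** Let $\theta<\pi/2$ bound the angles between the directions of $\Theta$ and the downward vertical. Choose $\alpha>0$ with

$$\theta+3\alpha<\pi/2.\tag{8.1}$$

If $|\nabla Z(0)|\le\tan\alpha$, then both $-\omega$ and $\omega_r$ lie within the angle $\theta+2\alpha<\pi/2-\alpha$ of the upward vertical. Consequently

$$\big\{\,|Z(y)-Z(0)|\le|y|\tan\alpha\ \text{ for all }y\,\big\}\subset S.\tag{8.2}$$

**Theorem 3.** *Assume (2.1) and (8.1), and suppose $|\nabla Z|\le\tan\alpha$ almost surely. Then $\operatorname{Av}\mathcal P(a-a^1)\to0$. Moreover, let $\gamma$ equal 1 within the angle $\theta+2\alpha$ of the upward vertical, and let it be supported at angles less than $\pi/2-\alpha$. Then*

$$\operatorname{Av}\mathcal P(a-a^1_\gamma)\le C/L\qquad(L\ge1).$$

*Proof.* By (8.2), $S$ has probability one, so $a^1=a^S$. Since $\mathcal EN=e_z$, we have $m=0$, and the first assertion follows from Theorem 2.

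For the second, (7.1) holds throughout the cone $|z|\le|x|\tan\alpha$. This cone contains every chord and every tangent of $\Sigma$. In mean square,

$$Z_L(y)-Z_L(0)-y\cdot\nabla Z(0)=O(|y|^2/L),\qquad f(y/L)-f(0)=O(|y|/L).$$

Comparing (3.2) with (7.2), we find that $W=W_\gamma^1$ is bounded on $\Sigma$ and that

$$\big\|W(Y(0))-p_re^{ik\omega\cdot Y(0)}\big\|\le C/L.$$

Put $V=U-\Phi-W$. It solves Maxwell's equations, has no incoming part, and satisfies $\|N\times V_E(Y(0))\|\le C/L$. Apply (2.6) and (2.7) with both fields equal to $V$. This gives

$$\mathcal P(a-a_\gamma^1)\le CL^{-1}\big(1+\|U(Y(0))\|\big).$$

Averaging and using (2.5) completes the proof. ∎

**Theorem 4.** *Let $Z=\sigma Z^\circ$, where $Z^\circ$ is a centered stationary Gaussian process with $C^2$ realizations, not almost surely constant. Then (2.1) holds for every $\sigma>0$, and the following statements hold for both $a^K=a^1$ and $a^K=a^S$.*

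(a) *For $0<\sigma\le1$, with $c,C>0$ depending only on $Z^\circ$ and $\theta$,*

$$\limsup_{L\to\infty}\operatorname{Av}\mathcal P(a-a^K)\le Ce^{-c/\sigma^2}.$$

(b) *For each $\sigma>0$, if $\Theta$ lies sufficiently near normal incidence, then*

$$\liminf_{L\to\infty}\operatorname{Av}\mathcal P(a-a^K)>0.$$

*Proof.* Fernique's theorem [18] states that an almost surely finite measurable seminorm of a centered Gaussian process exceeds $\lambda$ with probability at most $Ce^{-c\lambda^2}$. This gives (2.1).

The theorem also applies to $\sup_{y\ne0}|Z^\circ(y)-Z^\circ(0)|/|y|$, which is finite because $Z^\circ$ is $C^1$ and grows sublinearly. By (8.2), the complement of $S$ has probability at most $Ce^{-c/\sigma^2}$. Since $\mathcal EN=e_z$,

$$m=-\mathcal E\{(1-1_S)\,N\cdot\omega\},\qquad m-s=-\mathcal E\{(1-1_{S_0})\,N\cdot\omega\}.$$

Both $m$ and $s$ are thus at most $\mathcal E\{(1-1_S)|N|\}$. Part (a) follows from Schwarz's inequality and Theorem 2.

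At normal incidence, $S_0$ is the event $|\nabla Z(0)|<1$, and the event $|\nabla Z(0)|=1$ has probability zero. As $\omega\to-e_z$, therefore, $m-s$ tends to the probability that $|\nabla Z(0)|>1$, which is positive. Hence $\bar m>\bar s\ge0$ for $\Theta$ near $-e_z$, and (b) follows from parts (a) and (c) of Theorem 2. ∎
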